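# Spectral Methods for Dirichlet Curves: A Characterization of the Cauchy Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirichlet curve of a probability measure $\mu$ sends $t$ to the law of the mean of a Dirichlet process with parameter $t\mu$. This curve is constant when $\mu$ is Cauchy. Letac and Piccioni asked whether a curve that takes the same value twice must come from a Cauchy distribution. We prove that it must, for any two parameter values and in every dimension, assuming only that the means exist. The result extends to all normalized tempered stable weights, including normalized inverse Gaussian weights, and to Pitman–Yor weights with nonnegative concentration. The proof takes the univariate integrals that diagonalize the moments of Normalized Infinitely Divisible (NID) distributions and uses them at complex orders, where no moments are needed. We show that their modulus decreases strictly with the concentration parameter.

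## 1 Introduction

Randomly weighted averages are basic objects in Bayesian nonparametrics and in admixture models. One draws points from a base measure $\mu$ and averages them with independent random weights. A concentration parameter $t$ controls how evenly the weight is spread. It is natural to ask whether the law of the average $M_t$ determines $t$.

The best studied weights come from the Dirichlet process [4, 9, 12]. If $\mu$ has a finite positive variance, the answer is yes, since the variance of $M_t$ is smaller by the factor $1/(1+t)$. Heavy tails change the picture. If $\mu$ is Cauchy, then $M_t$ has law $\mu$ for every $t$ [15]. Letac and Piccioni [8] asked whether this is the only exception:

> If $M_s$ and $M_t$ have the same law for one pair $0\le s<t$, must $\mu$ be Cauchy?

Here point masses count as Cauchy, and $M_0$ has law $\mu$. They obtained the conclusion in special cases, among them integer $s$ with $t-s\in\{1,2\}$, where the problem becomes an ordinary differential equation. The case $s=0$ is a fixed point problem, studied in [9] and, for general weights, in [1]. The related problem of Breiman [7] assumes convergence along a whole family of averages, whereas here only two are compared. To our knowledge the question has remained open for general $s$ and $t$.

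In this work we answer it affirmatively for all $s$ and $t$, and for a family of NID weights that contains the Dirichlet case.

Our starting point is the work of Arabshahi and Anandkumar [2] on topic models. Using a moment formula from [11], they showed that when the weights share one Lévy measure, the dependence caused by normalization is captured by univariate integrals of the Laplace exponent. Once it is subtracted, the moments become diagonal. We apply this idea to the Stieltjes transform of $M_t$, which always exists. After a subtraction, the leading term is an operator that is diagonal on complex powers. Its eigenvalues are given by the integrals of [2], continued to complex order.

The main difficulty is that complex orders must be controlled as well as real ones, as in Linnik's theory of identically distributed linear forms [10]. Unlike Linnik's equation, ours is nonlinear, because the weights are random. Its linear part can also be infinitely smoothing, so a direct contraction argument is not available.

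Section 2 defines the model and Section 3 gives its integral forms. Section 4 states the results and outlines the proof, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Normalized Infinitely Divisible Means

Fix $\sigma\in[0,1)$. The tempered stable Lévy measure and its Laplace exponent are

$$\nu(dy)=\frac{y^{-1-\sigma}e^{-y}}{\Gamma(1-\sigma)}\,dy,\qquad \Psi(u)=\frac{(1+u)^\sigma-1}{\sigma},$$

with $\Psi(u)=\log(1+u)$ when $\sigma=0$. Let $X$ have law $\mu$ on $\mathbb R^d$. For $t>0$, the mean $M_t$ is generated in three steps.

1. Draw the points $J_1,J_2,\dots$ of a Poisson process with intensity $t\nu$.
2. Set $P_j=J_j/Z$, where $Z=\sum_jJ_j$.
3. Independently draw i.i.d. copies $X_j$ of $X$, and set $M_t=\sum_jP_jX_j$.

**Assumption 1.** $\mathbb E\,\Psi(\|X\|)<\infty$.

By Campbell's theorem, this is exactly the condition for the series to converge absolutely almost surely. If $t\mu=\sum_i\alpha_i\delta_{\mathbf a_i}$, then $M_t$ is the word distribution $\mathbf{Ah}$ of a document in the model of [2], and $t=\alpha_0$.

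**Gamma weights.** The case $\sigma=0$ is the Dirichlet process. Here we set $M_0=X$.

**Inverse Gaussian weights.** The case $\sigma=1/2$ is the normalized inverse Gaussian process. Its tempering parameter is absorbed into $t$ by rescaling the $J_j$.

**Stable weights.** For $\sigma>0$, we let $M_0$ be the mean built from the untempered exponent $u^\sigma$. Multiplying this exponent by a constant only rescales the $J_j$, so stable weights have no concentration parameter.

A real variable $X$ is *Cauchy* if $\mathbb Ee^{-iuX}=e^{-wu}$ for all $u>0$, for some $w$ with $\operatorname{Re}w\ge0$. A random vector is Cauchy if all its linear forms are.

## 3 Properties of NID Means

In this section $d=1$. All powers and logarithms are principal branches.

### 3.1 Power Means

For $\operatorname{Re}z>0$ define

$$f(z)=\big(\mathbb E(z+iX)^\sigma\big)^{1/\sigma},\qquad g(z)=f(z)-z,\qquad h=g',$$

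with $f(z)=\exp\mathbb E\log(z+iX)$ when $\sigma=0$. The function $h$ measures how far $X$ is from being Cauchy.

**Lemma 1.** *There is a smooth nonincreasing function $\varepsilon\ge0$ on $(0,\infty)$, tending to $0$ at infinity, such that for $x>0$ and $|\arg z|\le1$,*

$$|h(x)|\le\varepsilon(x),\qquad \operatorname{Re}h(x)=(x\varepsilon(x))',\qquad |h(z)|\le7\varepsilon(|z|).\tag{1}$$

*If $h\equiv0$, then $X$ is Cauchy.*

### 3.2 Univariate Integral Forms

Let $\Phi_t(z)=\mathbb E(z+iM_t)^{-1}$ and $k_t=t\Psi'e^{-t\Psi}$. The next formula is a variant of those in [14]. For $t=0$ it is classical; see [12].

**Lemma 2.** *For $\operatorname{Re}z>0$ we have $\Phi_0=f'/f$, and for $t>0$,*

$$\Phi_t(z)=\int_0^\infty k_t\big(u\,[z+g(z+1/u)]\big)\,\big(1+h(z+1/u)\big)\,du.\tag{2}$$

For $t\geq0$ and $0<p<1$, put $G_t(p)=\exp\big(-t\Psi(p/(1-p))\big)$. For $\operatorname{Re}\lambda>-1$, put

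$$m_t(\lambda)=1-\lambda\int_0^1p^{\lambda-1}(1-G_t(p))\,dp.\tag{3}$$

Then $m_0=1$, and for $t>0$ integration by parts gives

$$m_t(\lambda)=\int_0^\infty\Big(\frac u{1+u}\Big)^{\lambda}k_t(u)\,du.$$

At integer orders these are the integrals $\Omega$ of [2]: we have $t\,\Omega(n,n+1,0)=(-1)^n(1-\sigma)_n\,m_t(n)$, where $(\cdot)_n$ is the rising factorial.

## 4 Identifying the Concentration through Spectral Methods

### 4.1 Identifiability without Moments

**Theorem 1 (Rigidity of NID means).** *Let $\sigma\in[0,1)$, $d\ge1$ and $0\le s<t$. Under Assumption 1, $M_s$ and $M_t$ have the same law if and only if $\mu$ is Cauchy.*

**Remark 1: the question of Letac and Piccioni.** The case $\sigma=0$ answers their question in full. Every Dirichlet curve is either injective or constant.

**Remark 2: some restriction on the Lévy measure is needed.** For the exponents $tu^\sigma$, the law of the mean does not depend on $t$, whatever the base measure.

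**Corollary 1 (Pitman–Yor means).** *Let $0<\sigma<1$, $0\le s<t$ and $\mathbb E\|X\|^\sigma<\infty$. The means with Poisson–Dirichlet weights $\mathrm{PD}(\sigma,s)$ and $\mathrm{PD}(\sigma,t)$ have the same law if and only if $\mu$ is Cauchy.*

**Overview of the proof of Theorem 1.** It suffices to treat $d=1$. Define measures on $(0,1]$ by $Q_0=\delta_1$ and

$$Q_t(dp)=\frac{d}{dp}\Big[\frac{1-G_t(p)}p\Big]dp\qquad(t>0).$$

These are finite signed measures whose densities are bounded near $0$. Fix $s<t$ and set

$$Q=Q_s-Q_t,\qquad LF(x)=\int F(x/p)\,Q(dp),\qquad D(\beta)=\int p^\beta\,Q(dp).$$

The operator $L$ is diagonal on powers: $Lx^{-\beta}=D(\beta)x^{-\beta}$. We have $D(0)=t-s$. For $\operatorname{Re}\beta>0$, integration by parts and (3) give

$$D(\beta)=\beta\int_0^1p^{\beta-2}(G_s-G_t)\,dp=\frac{\beta}{\beta-1}\big(m_s(\beta-1)-m_t(\beta-1)\big).\tag{4}$$

In particular, $D>0$ on $[0,1]$.

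Equality of the two laws forces $Lh$ to be of second order. We need this for translates too, so for $w\in\mathbb C$ we write $g_w(z)=g(z-w)-w$ and $h_w(z)=h(z-w)$.

**Lemma 3.** *Suppose $M_s$ and $M_t$ have the same law. Fix $w\in\mathbb C$ and let $\eta(x)=\sup_{y\ge x}|h_w(y)|$. Then for all large $x$,*

$$|Lh_w(x)|\le C\,\eta(x)\big(\eta(x)+|g_w(x)|/x\big).$$

The next three lemmas show that $L$ can be inverted on functions that decay almost as fast as $1/x$.

**Lemma 4.** *If $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$, then $|m_t(\lambda)|<|m_s(\lambda)|$.*

**Lemma 5.** *There is $b_0\in(2/3,1)$ such that on $\operatorname{Re}\beta\ge b_0$ the function $D$ has no zeros and $|1/D(\beta)|\le C\exp(C|\beta|^{1/2})$.*

**Lemma 6.** *Fix $b\in(b_0,1)$. Let $F$ be analytic with $|F|\le1$ on $\{|z|>e^{-1/2},\ |\arg z|<1/2\}$, and let $F(x)=O(x^{-b})$ as $x\to\infty$. Then, with $C$ independent of $F$,*

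$$|F(1)|\le C\Big(\sup_{x\ge1}x^b|LF(x)|\Big)^{3/4}.$$

The positivity of $\varepsilon$ supplies the decay of $h$ that Lemma 6 requires. The exponent $2$ from Lemma 3 then outweighs the exponent $3/4$ from Lemma 6, and this forces $h=0$.

## 5 Conclusion

A Dirichlet curve that meets itself comes from a Cauchy distribution, and the same holds for all normalized tempered stable weights. Thus the univariate integrals used to learn NID topic models also identify the concentration parameter when the base measure has no mean. Our argument uses the tempered stable form of $\Psi$, and we do not classify the other Lévy measures for which Theorem 1 holds.

## Appendix

Constants $c,C>0$ may change from line to line.

### Proof of Lemma 1

The function $f$ maps the right half-plane analytically into itself, because averaging preserves the sector $|\arg\zeta|<\sigma\pi/2$ and the strip $|\operatorname{Im}\zeta|<\pi/2$. Dominated convergence gives $f(x)/x\to1$. The Nevanlinna representation therefore reads

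$$g(z)=ic_0+\int_{\mathbb R}\Big(\frac1{z+i\tau}+\frac{i\tau}{1+\tau^2}\Big)\rho(d\tau),$$

with $c_0$ real, $\rho\ge0$ and $\int(1+\tau^2)^{-1}d\rho<\infty$. Put

$$\varepsilon(x)=\frac{\operatorname{Re}g(x)}x=\int\frac{\rho(d\tau)}{x^2+\tau^2}.$$

We have $h(z)=-\int(z+i\tau)^{-2}d\rho$, and $|z+i\tau|^2\ge(1-\sin1)(|z|^2+\tau^2)$ when $|\arg z|\le1$. This gives (1).

If $h\equiv0$, then $f(z)=z+w$ with $\operatorname{Re}w\ge0$. Differentiating the definition of $f$ gives $\mathbb E(z+iX)^{\sigma-1}=(z+w)^{\sigma-1}$. Up to the factor $\Gamma(1-\sigma)$, the two sides are the Laplace transforms of $u^{-\sigma}\mathbb Ee^{-iuX}$ and $u^{-\sigma}e^{-wu}$. Hence $X$ is Cauchy. ∎

### Proof of Lemma 2

Let $S=\sum_jJ_jX_j$. Then

$$\frac1{z+iM_t}=\int_0^\infty Ze^{-u(zZ+iS)}\,du.$$

The integral of the modulus is $1/\operatorname{Re}z$, so we may take expectations inside. By Campbell's formula and the identity $1+u(z+iX)=u(z+1/u+iX)$,

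$$\mathbb Ee^{-u(zZ+iS)}=e^{-t\,\mathbb E\Psi(u(z+iX))}=e^{-t\Psi(u[z+g(z+1/u)])}.$$

Applying $-u^{-1}\partial_z$ and integrating over $u$ gives (2).

For $t=0$ and $\sigma>0$, the expectation is $\exp(-u^\sigma f(z)^\sigma)$, and the same computation gives $f'/f$. For $t=\sigma=0$, differentiate $\log f$. ∎

### Proof of Lemma 3

Write $a=g_w(x)/x$ and $\eta=\eta(x)$. Both tend to $0$ by (1), so we may assume $|a|,\eta\le1/4$.

Let $t>0$. In (2) take $z=x-w$ and $u=v/x$, and write $p=v/(1+v)$. This gives

$$x\Phi_t(x-w)=\int_0^\infty k_t\big(v(1+a)+\Delta(v)\big)\big(1+h_w(x/p)\big)\,dv,$$

where

$$\Delta(v)=\frac vx\int_x^{x+x/v}h_w(y)\,dy=v\int_v^\infty h_w\big(x(1+1/r)\big)\frac{dr}{r^2},\qquad|\Delta(v)|\le\eta.$$

On the disc $|\zeta-v|\le(1+v)/2$ we have $|1+\zeta|\ge(1+v)/2$ and $|\arg(1+\zeta)|\le\pi/6$. Hence $|k_t(\zeta)|\le C(1+v)^{-1-t}$ there. On the concentric disc of half the radius, Cauchy's estimates give $|k_t^{(j)}(\zeta)|\le C(1+v)^{-1-j-t}$ for $j\le2$. By Taylor's formula, the integrand equals

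$$k_t(v(1+a))+k_t'(v)\Delta(v)+k_t(v)h_w(x/p)+O\big(\eta(\eta+|a|)(1+v)^{-1-t}\big).$$

Since $k_t=-(e^{-t\Psi})'$, the first term integrates to $1/(1+a)$. By Fubini's theorem, the next two terms together give the integral of $h_w(x/p)$ against

$$\Big[k_t(v)+\frac1{v^2}\int_0^vrk_t'(r)\,dr\Big]dv=\frac d{dv}\Big[\frac{1+v}{v}\big(1-e^{-t\Psi(v)}\big)\Big]dv=Q_t(dp).$$

Therefore

$$x\Phi_t(x-w)=\frac1{1+a}+\int h_w(x/p)\,Q_t(dp)+O\big(\eta(\eta+|a|)\big).\tag{5}$$

This also holds for $t=0$, where the left side is $(1+h_w(x))/(1+a)$. The first term of (5) does not depend on $t$. Subtracting (5) at $s$ and at $t$ proves the lemma. ∎

### Proof of Lemma 4

We write $|m_t|^2$ as a double integral and pass to symmetric coordinates, in the spirit of Bondesson's treatment of hyperbolically completely monotone functions [3]. For $p,p'\in(0,1)$ set

$$q=pp',\qquad r=(1-p)(1-p'),\qquad \ell=1-q-r=p(1-p')+p'(1-p).$$

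Assume first that $\lambda=x+i\tau$ with $x>0$.

**Two positive measures.** Let $\omega_\lambda$ and $\omega_\lambda^*$ be the images under $r$ of the finite complex measures

$$p^{\lambda-1}(p')^{\bar\lambda-1}dp\,dp'\qquad\text{and}\qquad \ell\,p^{\lambda-1}(p')^{\bar\lambda-1}dp\,dp'.$$

Let $B$ be the Beta function. By the product formula for the Gamma function, the $j$-th moment of $\omega_\lambda$ is

$$|B(\lambda,j+1)|^2=\frac{|\Gamma(\lambda)|^2}{\Gamma(x)^2}\,B(x,j+1)^2\prod_{n\ge1}\Big(1+\frac{\tau^2}{(j+x+n)^2}\Big).$$

Moment sequences of positive measures on $[0,1]$ are closed under sums, products and finite pointwise limits. The sequence $j\mapsto(j+c)^{-1}$ is one for every $c>0$. So the infinite product is $1$ plus such a sequence. Complex measures on $[0,1]$ are determined by their moments, and hence

$$\omega_\lambda\ \ge\ \frac{|\Gamma(\lambda)|^2}{\Gamma(x)^2}\,\omega_x\ \ge\ 0.\tag{6}$$

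The $j$-th moment of $\omega_\lambda^*$ is

$$2\operatorname{Re}\Big(B(\lambda+1,j+1)\,\overline{B(\lambda,j+2)}\Big)=\frac{2x}{j+1}\,|B(\lambda,j+2)|^2.$$

This is a product of two moment sequences, so $\omega_\lambda^*\ge0$ as well.

**A positive expansion.** Let $\mathcal K$ be the cone of functions $\sum_{n\ge0}q^n\varphi_n(r)$ with Borel $\varphi_n\ge0$. It is closed under products, positive mixtures and exponentiation.

Let $\Theta\sim\mathrm{Beta}(1-\sigma,\sigma)$, with $\Theta=1$ if $\sigma=0$. Then $\Psi'(v)=(1+v)^{\sigma-1}=\mathbb E(1+\Theta v)^{-1}$, so

$$\Psi(v)=\mathbb E\big[\Theta^{-1}\log(1+\Theta v)\big].$$

Put $v=p/(1-p)$, $v'=p'/(1-p')$ and $Y=\Psi(v)+\Psi(v')$. We have $(1+\Theta v)(1+\Theta v')=1+V$, where

$$V=\frac{\Theta(\ell+\Theta q)}r=\frac{\Theta(1-r)}r-\frac{\Theta(1-\Theta)}r\,q\ \ge0.$$

In the last expression the coefficient of $q$ is nonpositive. The geometric series therefore shows that $(1+aV)^{-1}\in\mathcal K$ for $0\le a\le1$. The logarithmic series shows that $\Psi((1-r)/r)-Y\in\mathcal K$, and hence that $e^{-uY}\in\mathcal K$ for $u\ge0$. Moreover,

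$$Y=\mathbb E\int_0^1\frac{\ell+\Theta q}{r(1+aV)}\,da.$$

Combining these facts,

$$e^{-sY}-e^{-tY}=Y\int_s^te^{-uY}du=\ell\sum_{n\ge0}q^n\varphi_n(r)+q\sum_{n\ge0}q^n\chi_n(r),\tag{7}$$

where $\varphi_n,\chi_n\ge0$ do not depend on $\lambda$, and $\chi_0>0$ on $(0,1)$.

**Conclusion.** By (3), $m_t(\lambda)=\lambda\int_0^1p^{\lambda-1}G_t(p)\,dp$. Also $G_t(p)G_t(p')=e^{-tY}$. The terms in (7) are nonnegative and their sum is at most $1$, so we may integrate termwise:

$$\frac{|m_s(\lambda)|^2-|m_t(\lambda)|^2}{|\lambda|^2}=\sum_{n\ge0}\Big(\int\varphi_n\,d\omega^*_{\lambda+n}+\int\chi_n\,d\omega_{\lambda+n+1}\Big).$$

Every term is nonnegative. Keeping only $\chi_0$ and using (6), the right side is at least

$$\frac{|\Gamma(\lambda+1)|^2}{\Gamma(x+1)^2}\iint q^x\chi_0(r)\,dp\,dp'>0.$$

This bound has a positive limit as $x\downarrow0$. The case $\operatorname{Re}\lambda=0$ follows by continuity of $m_s$ and $m_t$. ∎

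### Proof of Lemma 5

We find the behavior of $m_t(\lambda)$, for $t>0$, as $|\lambda|\to\infty$ in $\operatorname{Re}\lambda\ge-1/2$. If $\sigma=0$, Stirling's formula gives

$$m_t(\lambda)=\frac{\Gamma(1+t)\Gamma(1+\lambda)}{\Gamma(1+t+\lambda)}\sim\Gamma(1+t)\lambda^{-t}.$$

If $\sigma>0$, write $G_t(e^{-\xi})=e^{-t\xi^{-\sigma}/\sigma}A(\xi)$, where

$$A(\xi)=\exp\Big(\frac t\sigma\big[1+\xi^{-\sigma}-(1-e^{-\xi})^{-\sigma}\big]\Big).$$

The function $A$ is analytic in $\operatorname{Re}\xi>0$. On each sector $|\arg\xi|\le\vartheta<\pi/2$ it is bounded and tends to $e^{t/\sigma}$ at $0$. Put $\Lambda=\lambda^{\sigma/(1+\sigma)}$. For $\lambda>0$, the substitution $p=\exp(-\lambda^{-1/(1+\sigma)}y)$ gives

$$m_t(\lambda)=\Lambda\int_0^\infty e^{-\Lambda(y+ty^{-\sigma}/\sigma)}A\big(\lambda^{-1/(1+\sigma)}y\big)\,dy.$$

By analytic continuation, this holds when $\operatorname{Re}\lambda>-1$ and $|\arg\lambda|<(1+\sigma)\pi/2$. All large $\lambda$ with $\operatorname{Re}\lambda\ge-1/2$ lie in a fixed smaller sector, on which $\operatorname{Re}\Lambda\ge c|\Lambda|$.

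The function $y+ty^{-\sigma}/\sigma$ has a unique, nondegenerate minimum, at $y=t^{1/(1+\sigma)}$. The amplitude is bounded and converges locally uniformly to $e^{t/\sigma}$. Laplace's method gives, uniformly and with $c_t>0$,

$$m_t(\lambda)\sim c_t\,\Lambda^{1/2}\exp\big(-(1+1/\sigma)\,t^{1/(1+\sigma)}\Lambda\big).$$

In both cases, and also when $s=0$, it follows that $m_t/m_s\to0$ and that $|m_s(\lambda)|\ge\exp(-C|\lambda|^{1/2})$ for large $|\lambda|$. By (4), the asserted bound on $1/D$ holds for large $|\beta|$ in $\operatorname{Re}\beta\ge1/2$. In particular, $D$ has finitely many zeros in that half-plane. By Lemma 4 and $D(1)>0$, none has real part at least $1$. Choose $b_0\in(2/3,1)$ larger than all their real parts. ∎

### Proof of Lemma 6

We invert by a differential operator of infinite order, as in Hirschman and Widder [6]. Let

$$\Pi(\beta)=\prod_{n\ge1}(1+n^{-3/2}\beta)=\sum_{j\ge0}\pi_j\beta^j.$$

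This entire function has order $2/3$, so $\sum_j\pi_j\,j!\,\delta^{-j}<\infty$ for every $\delta>0$. For $\operatorname{Re}\beta\ge0$, every factor has modulus at least $1$, and those with $n\le|\beta|^{2/3}$ have modulus at least $\sqrt2$. By Lemma 5,

$$\frac1{|D(\beta)\Pi(\beta)|}\le C\exp(-c|\beta|^{2/3})\qquad(\operatorname{Re}\beta\ge b_0).$$

Laplace inversion along $\operatorname{Re}\beta=b_0$ shows that $1/(D\Pi)$ is the Laplace transform of a function $\psi$ on $[0,\infty)$ with $|\psi(\xi)|\le Ce^{b_0\xi}$.

Let $T=\sum_nn^{-3/2}E_n$, where the $E_n$ are independent standard exponential variables. Its Laplace transform is $1/\Pi$. Its law is therefore the convolution of $\psi$ with the image of $Q$ under $-\log p$. Put $H(y)=F(e^y)$ and $W(y)=\mathbb EH(y+T)$. For $y\ge0$,

$$W(y)=\int_0^\infty LF(e^{y+\xi})\,\psi(\xi)\,d\xi.$$

Fubini's theorem applies here because $F(x)=O(x^{-b})$ and $b>b_0$. Thus $|W|\le CK$ on $[0,1/2)$, where $K=\sup_{x\ge1}x^b|LF(x)|$.

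The function $W$ is also analytic and bounded by $1$ on the disc $|y|<1/2$. Choose an absolute constant $\delta>0$ such that the slit $[0,1/2)$ has harmonic measure at least $3/4$ in the slit disc, seen from any point with $|y|\le\delta$. The two-constants theorem gives $|W(y)|\le(CK)^{3/4}$ for $|y|\le\delta$. (If $CK\ge1$, this is trivial.)

Integration by parts gives $(1-a\partial_y)\,\mathbb EH(y+aE_1)=H(y)$. Applying this repeatedly,

$$\Big[\prod_{n\le N}(1-n^{-3/2}\partial_y)W\Big](0)=\mathbb EH\Big(\sum_{n>N}n^{-3/2}E_n\Big)\longrightarrow H(0)=F(1).$$

By Cauchy's estimates, the left side has modulus at most $(CK)^{3/4}\sum_j\pi_j\,j!\,\delta^{-j}$ for every $N$. ∎

### Proof of Theorem 1

A linear form of $M_t$ is the mean of the same linear form of $X$, and Assumption 1 passes to linear forms. By the Cramér–Wold theorem we may take $d=1$.

If $X$ is Cauchy, conditioning on the weights gives $\mathbb Ee^{-iuM_t}=\mathbb E\prod_je^{-wuP_j}=e^{-wu}$. So all the means have law $\mu$.

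Conversely, suppose that $M_s$ and $M_t$ have the same law. We show that $h\equiv0$.

**Step 1: $\varepsilon(x)=O(x^{-b})$ for every $b<1$.** This is an elementary argument of Drasin–Shea type [5]. By (1) and Lemma 3 with $w=0$, we have $|Lh(x)|\le\theta(x)\varepsilon(x)$ on $[1,\infty)$, where $\theta$ is bounded and tends to $0$. For $0\le b<1$ put

$$I_b(R)=\int_1^Rx^{b-1}\varepsilon(x)\,dx.$$

A change of variables and the monotonicity of $\varepsilon$ give

$$\Big|\int_1^Rx^{b-1}h(x/p)\,dx-p^b\int_1^Rx^{b-1}h(x)\,dx\Big|\le\big(\varepsilon(1)+R^b\varepsilon(R)\big)\log\frac1p.$$

By (1) and integration by parts,

$$\operatorname{Re}\int_1^Rx^{b-1}h(x)\,dx=(1-b)I_b(R)+R^b\varepsilon(R)-\varepsilon(1).$$

We integrate against $Q$, noting that $\int\log(1/p)\,|Q|(dp)<\infty$. This yields, with $C$ independent of $b$,

$$(1-b)D(b)\,I_b(R)\le C\big(1+R^b\varepsilon(R)\big)+\int_1^R\theta(x)\,x^{b-1}\varepsilon(x)\,dx.\tag{8}$$

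Fix $b_1\in(0,1)$. The factor $(1-b)D(b)$ has a positive minimum on $[0,b_1]$. Suppose that $I_b(\infty)=\infty$ for some $b\in[0,b_1]$. The last term of (8) is then $o(I_b(R))$. Hence, for large $R$,

$$\gamma I_b(R)\le R^b\varepsilon(R)=R\,I_b'(R),$$

where $\gamma>0$ does not depend on $b\in[0,b_1]$. It follows that $I_b(R)\ge cR^\gamma$, and then that $\varepsilon(R)\ge cR^{\gamma-b}$, for large $R$.

Since $\varepsilon\to0$, this forces $b>\gamma$. It also gives $I_{b-\gamma}(\infty)=\infty$. Repeating the argument yields $b>n\gamma$ for every $n$, which is impossible. So $I_b(\infty)<\infty$ for all $b\in[0,1)$, and the claim follows because $\varepsilon$ is monotone.

**Step 2: $g$ has a finite limit.** Fix $b\in(b_0,1)$ and any $w\in\mathbb C$. By (1) and Step 1, Lemma 6 applies to $F(z)=h_w(xz)$ for all large $x$. It gives

$$|h_w(x)|\le C\Big(\sup_{y\ge x}(y/x)^b\,|Lh_w(y)|\Big)^{3/4}.\tag{9}$$

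Step 1 also gives $h_w(x)=O(x^{-b})$, and hence $g_w(x)=O(x^{1-b})$. By Lemma 3, $Lh_w(x)=O(x^{-2b})$. Then (9) yields

$$h_w(x)=O(x^{-\kappa}),\qquad\kappa=3b/2>1.\tag{10}$$

Taking $w=0$ shows that $g(x)$ has a finite limit as $x\to\infty$.

**Step 3: $h$ vanishes.** Now let $w$ be this limit. By (1), $g(x-w)-g(x)\to0$, so $g_w(x)\to0$. Consequently $g_w(y)=-\int_y^\infty h_w$. For large $x$ put

$$N(x)=\sup_{y\ge x}y^\kappa|h_w(y)|.$$

This function is nonincreasing, and it is finite by (10). For $y\ge x$, both $\eta(y)$ and $|g_w(y)|/y$ are at most $CN(x)y^{-\kappa}$. Lemma 3 gives $|Lh_w(y)|\le CN(x)^2y^{-2\kappa}$, and (9) then gives $|h_w(y)|\le CN(x)^{3/2}y^{-3\kappa/2}$. Therefore

$$N(x)\le C\,x^{-\kappa/2}N(x)^{3/2},$$

with $C$ independent of $x$. Since $N$ is bounded, $N(x)=0$ for large $x$. By analyticity $h\equiv0$, and $X$ is Cauchy by Lemma 1. ∎

### Proof of Corollary 1

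Again take $d=1$. Sufficiency follows by conditioning on the weights.

For necessity we use [13, Proposition 22]: if $(U_i)$ is $\mathrm{PD}(0,t)$ and, independently, the sequences $(V_{ij})_j$ are i.i.d. $\mathrm{PD}(\sigma,0)$, then the ranked products $U_iV_{ij}$ are $\mathrm{PD}(\sigma,t)$. The $\mathrm{PD}(\sigma,0)$ weights are the stable weights of Section 2. So the $\mathrm{PD}(\sigma,t)$ mean of $X$ is the Dirichlet mean with concentration $t$ whose base measure is the law of the stable mean $M_0$.

For stable weights, $\sum_jP_j|X_j|$ is zero or a ratio of two positive stable variables, so it has a finite logarithmic moment. Hence the double series converges absolutely, and Theorem 1 with $\sigma=0$ applies to the law of $M_0$. It shows that $M_0$ is Cauchy.

By Lemma 2, $f'/f=1/(z+w)$ for some $w$. Since $f(x)/x\to1$, we get $f(z)=z+w$, and $X$ is Cauchy by Lemma 1. ∎
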